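\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\RNN}{\mathcal{RNN}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\DeclareMathOperator*{\avg}{avg}

\title{Sharp Approximation Rates for Shallow Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a ReLU recurrent neural network (RNN) with a single recurrent layer of width $W$ approximates a sequence of past-dependent $\gamma$-H\"older functions of $d_x$-dimensional tokens. At every time step $t\ge6$, and for all $\gamma$ and $d_x$, the worst-case uniform error has the exact order $(W^2\log W)^{-\gamma/(d_xt)}+W^{-2}$. One network attains this order at all such steps simultaneously. For the first five steps we find the optimal exponent. It holds in the uniform norm, except for $t=2$ and $d_x\ge2$, where it holds in $L^2$. Earlier rates for this problem required a deep stack of recurrent layers, and Jiao, Wang and Yan left the shallow case open. As a consequence, least squares over shallow RNNs is minimax optimal up to logarithms for windows of length $N\ge6$ when $\gamma<d_xN$.
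\end{abstract}

\section{Introduction}

A recurrent neural network reads a sequence one token at a time and produces an output after each token. Both shallow and deep RNNs are universal approximators \cite{schafer,song}, so the natural question is how large they must be to reach a given accuracy. For feedforward neural networks (FNNs), a long line of work \cite{yarotsky,lu,shen,siegel,yang} has led to a sharp answer. Nagler \cite{nagler} proved that ReLU FNNs of sufficiently large width $W$ and depth $L$ approximate $\gamma$-H\"older functions of $D$ variables with error $O((W^2L^2\log W)^{-\gamma/D})$ for every $\gamma>0$.

Jiao, Wang and Yan \cite{jwy} obtained the corresponding rates for RNNs. Their approximation theorem gives one RNN of width $O(J\log J)$ and depth $O(I\log I)$ whose output at each step $t\le N$ is within $O((JI)^{-2\gamma/(d_xt)})$ of a prescribed H\"older function of the first $t$ tokens. The same rate was later proved for a parallelizable architecture \cite{cai}. Inserting Nagler's theorem into the argument of \cite{jwy} removes the logarithmic losses, and this is the best bound we know of in the literature. The method first collects the tokens and then simulates a deep FNN, so it needs many recurrent layers. The depth in \cite{jwy} is at least $129+6d_xN$, and \cite[Section 2.3]{jwy} asks whether shallow RNNs can also approximate well.

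It is classical that a recurrent layer, unfolded in time, is a deep network. Recent papers exploit this by presenting the input once and letting a fixed recurrence run for many further steps \cite{abadie,huang}. In the sequence-to-sequence problem there are no further steps. The output at time $t$ is due as soon as the $t$-th token arrives. With one recurrent layer, that token passes through one ReLU layer, and its predecessor through two. The usual constructions locate the input in a grid, extract bits, evaluate a Taylor polynomial and take a median, and there is no room for this after the last tokens have been read.

In this paper, we show that one recurrent layer nevertheless attains the rate of a deep network of fixed depth, until that rate reaches $W^{-2}$.

\subsection{Contributions}

We answer two questions.
\begin{enumerate}
\item[Q1.] \textit{Is a stack of recurrent layers needed for the optimal dependence on the width?}
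\item[Q2.] \textit{What is the best error that a single recurrent layer can achieve?}
\end{enumerate}

\begin{itemize}
\item For $t\ge6$, a shallow RNN attains the uniform error $(W^2\log W)^{-\gamma/(d_xt)}+W^{-2}$, and this order is exact (Theorems \ref{thm:main} and \ref{thm:lower}). The constants do not depend on the sequence length. If $\gamma<d_xt$, the error is smaller than the bound $(W/\log W)^{-2\gamma/(d_xt)}$ that \cite{jwy} gives for any fixed number of layers.
\item For $t\le5$, the optimal exponent is $\min\{2,\,2\gamma/(d_x\max\{t,2\})\}$ (Theorems \ref{thm:early} and \ref{thm:lower}). The norm is uniform unless $t=2$ and $d_x\ge2$, in which case it is $L^2$.
\item For $t\ge6$ and $\gamma<d_xt$, the bound $(W^2L^2\log W)^{-\gamma/(d_xt)}$ therefore holds at every depth $L\ge1$ (Corollary \ref{cor:depth}). Under the same conditions on the window length, the nearly minimax regression rates of \cite{jwy} hold with one layer and smaller logarithmic factors (Corollary \ref{cor:reg}).
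\end{itemize}

\subsection{Organization}

Section \ref{sec:results} states the results. Sections \ref{sec:main} and \ref{sec:early} contain the two constructions, and Section \ref{sec:conclusion} lists what remains open. The appendix proves the auxiliary statements, the lower bounds and the corollaries.

\section{Summary of Results}\label{sec:results}

We write $\sigma(s)=\max\{s,0\}$ and $[M]=\{0,\dots,M-1\}$, and $\avg$ denotes the average over a finite set. The notation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on parameters that are held fixed, such as $t$, $\gamma$ and the dimensions. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

\subsection{Recurrent neural networks}

We use the model of \cite{jwy}. A recurrent layer maps $X=(x[1],\dots,x[N])$ to the sequence
\[
\bh[t]=\sigma(A\bh[t-1]+Bx[t]+c)\in\R^W,\qquad \bh[0]=0 .
\]
The class $\RNN_{d_x,d_y}(W,L)$ consists of compositions of a token-wise linear embedding of $\R^{d_x}$, then $L$ recurrent layers of width $W$, and then a token-wise linear map to $\R^{d_y}$. The embedding can be absorbed into the first matrix $B$. The weights are unrestricted. We call the network \emph{shallow} if $L=1$.

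It is convenient to let the weights change with time.

\begin{definition}[Untied networks]
The class $\cU_t(w)$ consists of the real functions $x[1:t]\mapsto Q\bh_t$, where $Q$ is a row vector, $\bh_0=0$, and
\[
\bh_s=\sigma(A_s\bh_{s-1}+B_sx[s]+c_s)\in\R^w,\qquad s=1,\dots,t .
\]
We call $\bh_s$ layer $s$.
\end{definition}

\begin{proposition}\label{prop:tie}
Let $\mathcal T\subseteq\{1,\dots,N\}$. For $t\in\mathcal T$, let $\Phi_t$ be a map with $d_y$ components, each in $\cU_t(w_t)$. There is a shallow RNN $\cN$ of width $\sum_{t\in\mathcal T}t(d_yw_t+1)$ such that, for all $X\in[0,1]^{d_x\times N}$, we have $\cN(X)[t]=\Phi_t(x[1:t])$ if $t\in\mathcal T$ and $\cN(X)[t]=0$ otherwise.
\end{proposition}

The proof is in Appendix \ref{app:tie}.

\subsection{Approximation by one recurrent layer}

\begin{definition}[H\"older classes and past-dependent sequences]
Write $\gamma=k+\omega$ with $k\in\mathbb N_0$ and $\omega\in(0,1]$. A function $f:[0,1]^D\to\R$ belongs to $\cH^\gamma_D(K)$ if the sup norms of its derivatives of order at most $k$ and the $\omega$-H\"older seminorms of its derivatives of order $k$ sum to at most $K$. A \emph{past-dependent $(\gamma,K)$-H\"older sequence} is a family of maps $f^{(t)}:[0,1]^{d_x\times t}\to\R^{d_y}$, $1\le t\le N$, whose components lie in $\cH^\gamma_{d_xt}(K)$.
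\end{definition}

For such a sequence, the error of a network at step $t$ is
\[
e_{t,p}(\cN)=\max_{1\le i\le d_y}\big\|\cN(X)[t]_i-f^{(t)}_i(x[1:t])\big\|_{L^p([0,1]^{d_x\times N})}.
\]
Our main result is the following theorem, proved in Section \ref{sec:main}.

\begin{theorem}\label{thm:main}
Let $\gamma>0$, $N\in\mathbb N$ and $W\ge2$. For every past-dependent $(\gamma,K)$-H\"older sequence there is $\cN\in\RNN_{d_x,d_y}(W,1)$ such that
\[
e_{t,\infty}(\cN)\le C_tK\Big((W^2\log W)^{-\gamma/(d_xt)}+W^{-2}\Big)\qquad\text{for all }6\le t\le N .
\]
The constant $C_t$ depends only on $t$, $\gamma$, $d_x$ and $d_y$.
\end{theorem}

The first five steps leave too few layers for this construction. A different one, given in Section \ref{sec:early}, reaches the exponent
\[
\kappa_t=\min\Big\{2,\ \frac{2\gamma}{d_x\max\{t,2\}}\Big\}.
\]

\begin{theorem}\label{thm:early}
Let $\eta>0$. The network in Theorem \ref{thm:main} can be chosen so that, in addition, for every $t\le\min\{5,N\}$,
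\[
e_{t,\infty}(\cN)\le CKW^{-\kappa_t+\eta}\qquad\text{if }t\ne2\text{ or }d_x=1 .
\]
For $t=2$ and $d_x\ge2$, it can be chosen to satisfy either one of
\[
e_{2,2}(\cN)\le CKW^{-\kappa_2+\eta},\qquad e_{2,\infty}(\cN)\le CKW^{-\min\{2,\,4\gamma/(4d_x+1)\}+\eta}.
\]
The constant $C$ depends only on $\eta$, $\gamma$, $d_x$ and $d_y$.
\end{theorem}

The step $t=1$ concerns ordinary networks with one hidden layer and is included for completeness. Theorem \ref{thm:main} also removes the depth threshold from the width--depth bound.

\begin{corollary}\label{cor:depth}
There are $C,W_0,L_0$, depending only on $N,\gamma,d_x,d_y$, with the following property. For all $W\ge W_0$, all $L\ge1$ and every past-dependent $(\gamma,K)$-H\"older sequence, some $\cN\in\RNN_{d_x,d_y}(W,L)$ satisfies
\[
e_{t,\infty}(\cN)\le CK(W^2L^2\log W)^{-\gamma/(d_xt)}
\]
for all $6\le t\le N$ with $d_xt>\gamma$. If $L\ge L_0$, the bound holds for all $t\le N$.
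\end{corollary}

The case $L\ge L_0$ follows from \cite{nagler}; the new part is $L<L_0$. See Appendix \ref{app:cor}.

\subsection{Optimality of Theorems \ref{thm:main} and \ref{thm:early}}

Define the best worst-case error of a shallow RNN at step $t$ by
\[
\mathcal E_{t,p}(W)=\sup_{f\in\cH^\gamma_{d_xt}(1)}\ \inf_{\cN\in\RNN_{d_x,1}(W,1)}\|\cN(\cdot)[t]-f\|_{L^p([0,1]^{d_x\times t})}.
\]

\begin{theorem}\label{thm:lower}
Let $1\le p\le\infty$ and $W\ge2$. Then
\[
\mathcal E_{t,p}(W)\gtrsim(W^2\log W)^{-\gamma/(d_xt)}+W^{-2}\quad(t\ge1),\qquad \mathcal E_{1,p}(W)\gtrsim(W\log W)^{-\gamma/d_x}.
\]
\end{theorem}

The proof, in Appendix \ref{app:lower}, uses the standard arguments by VC dimension and by counting linear pieces \cite{yarotsky,siegel}. Together, the three theorems give
\[
\mathcal E_{t,p}(W)\asymp(W^2\log W)^{-\gamma/(d_xt)}+W^{-2}\qquad(t\ge6,\ 1\le p\le\infty).
\]
They also give $\mathcal E_{t,p}(W)=W^{-\kappa_t+o(1)}$ in every case except $t=2$, $d_x\ge2$, $p>2$. The VC argument applies at any fixed depth. Hence, if $t\ge6$ and $\gamma<d_xt$, a fixed number of additional recurrent layers improves the worst-case error by at most a constant factor.

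\subsection{Regression with dependent data}

Consider the setting of \cite[Section 2.5]{jwy}. The tokens $x_1,\dots,x_n\in[0,1]^{d_x}$ are stationary, and a window of $N$ consecutive tokens has an absolutely continuous law $\Pi$. We observe $y_i=f^*(x_{i-N+1},\dots,x_i)+\varepsilon_i$ for $N\le i\le n$. The errors are i.i.d., centered, sub-Gaussian and independent of the tokens. Let $\hat f$ be a least squares estimator over the functions $\cN(\cdot)[N]$, $\cN\in\RNN_{d_x,1}(W,1)$, truncated to $[-K,K]$.

\begin{corollary}\label{cor:reg}
Let $N\ge6$, $D=d_xN>\gamma$, $K\ge1$ and $f^*\in\cH^\gamma_D(K)$. Put $\lambda_n=\log n$ if the tokens are i.i.d., and $\lambda_n=(\log n)^{1+1/\varrho}$ if their $\beta$-mixing coefficients satisfy $\beta(k)\le\beta_0\exp(-\beta_1k^\varrho)$ with $\beta_0,\beta_1,\varrho>0$. If $W^2\log W\asymp(n/\lambda_n)^{D/(2\gamma+D)}$, then
\[
\E\|\hat f-f^*\|^2_{L^2(\Pi)}\lesssim(\lambda_n/n)^{2\gamma/(2\gamma+D)} .
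\]
\end{corollary}

The power of $n$ is minimax \cite{stone}. The corresponding bounds in \cite{jwy} use deep RNNs and carry the factors $(\log n)^6$ and $(\log n)^{6+1/\varrho}$. For deep FNNs with bounded weights and i.i.d.\ Gaussian regression, no logarithm is needed \cite{nagler}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

In this section and the next, fix $t$, put $d=d_x$ and $D=dt$, and list the coordinates of $x[1:t]$ in order as $x=(x_1,\dots,x_D)$. We say that a layer \emph{provides} a quantity if that quantity is an affine function of its neurons. We use three elementary facts.
\begin{itemize}
\item Untied networks can be added, and their widths add.
\item Nonnegative inputs can be copied forward with $D$ extra neurons. So layer $s$ may read all of $x[1:s]$.
\item All continuous piecewise linear functions of one variable with knots in a given set of $m$ points are provided by the same $O(m)$ neurons.
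\end{itemize}

Fix an integer $r>\max\{\gamma,3d+3\}$. Let $\varphi$ be the cardinal B-spline of order $r$, supported on $[0,r]$, and put $b(s)=\varphi(2rs)$. Then $b\in C^{r-2}$ is supported on $[0,\frac12]$, $0\le b\le1$, and $|\hat b(\xi)|\lesssim(1+|\xi|)^{-r}$. In any dimension write $\bb(x)=\prod_ib(x_i)$.

\begin{definition}[Patterns]
Let $M$ be a power of $4$. A \emph{pattern of level $M$} is a function
\[
G(x)=\sum_{k\in[M]^D}a_k\bb(x-k),\qquad x\in[0,M]^D,\quad a_k\in\{0,1\}.
\]
A coordinate $x_i$ is \emph{regular} if $x_i\in[k_i,k_i+\frac12]$ for some $k_i\in[M]$. We then call $k_i$ its index.
\end{definition}

A pattern vanishes if some coordinate is irregular. A layer that reads $x_i$ can provide every function of $k_i$, at regular $x_i$, with $O(M)$ shared neurons. For $\ba\in\R^{[M]^d}$ we write
\[
F_\ba(z)=\sum_{l\in[M]^d}\ba(l)\,\bb(z-l),\qquad z\in\R^d .
\]
The summands have disjoint supports, so $\|F_\ba\|_\infty\le\|\ba\|_\infty$ and $\|F_\ba\|_2\le\|\ba\|_2$.

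We need three lemmas, which are proved in Appendix \ref{app:three}. The first is a form of the classical multiscale coding of smooth functions \cite{kt}, used for deep networks in \cite{siegel}.

\begin{lemma}\label{lem:levels}
Let $f\in\cH^\gamma_D(1)$ and $M_j=4^j$. There are functions $f_0,f_1,\dots$ such that $\|f-\sum_{j\le J}M_j^{-\gamma}f_j\|_\infty\lesssim M_J^{-\gamma}$ for all $J$. Each $f_j$ is a sum of $O(1)$ functions $\pm G((M_jx+\nu)/(2r))$, where $G$ is a pattern of level $M_j$ and $\nu\in[2r]^D$.
\end{lemma}

The second lemma supplies the factor $\log W$ without a separate decoding layer. It is a decomposition into blocky matrices, of the type studied in \cite{pr,ay}, and it rests on Lupanov's blocking idea \cite{lupanov}.

\begin{lemma}\label{lem:blocky}
Every $0$--$1$ matrix indexed by $(g,k)\in[P]\times[M]$, with $P\le M^D$, is a sum of $O(M/\log_2(2M))$ matrices of the form $\one\{\alpha(g)=\pi(k)\}$, where $\alpha$ and $\pi$ are integer-valued.
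\end{lemma}

The third lemma multiplies in one layer and, as in \cite{yarotsky}, preserves zeros exactly. This makes the values computed at irregular points harmless, so no median is needed.

\begin{lemma}\label{lem:product}
Fix $p\in\mathbb N$. For $\Delta\ge1$ and $\epsilon\in(0,1)$ there is a network $S$ with one hidden layer of $O(\Delta\epsilon^{-1/2})$ neurons such that
\[
|S(y,s)-y_1\cdots y_p\cos s|\le\epsilon\qquad\text{on }[-1,1]^p\times[-\Delta,\Delta].
\]
Moreover, $S(y,s)=0$ for every $(y,s)\in\R^{p+1}$ with some $y_i=0$.
\end{lemma}

\begin{proposition}\label{prop:late}
Let $t\ge6$ and $\delta\in(0,1]$. For every pattern $G$ of level $M$ there is $\Phi\in\cU_t(w)$ with
\[
\|\Phi-G\|_{L^\infty([0,M]^D)}\lesssim\delta,\qquad w\lesssim\Big(\frac{M^D}{\log_2(2M)}\Big)^{1/2}+M^{5d/2}\delta^{-1/2}.
\]
\end{proposition}

\begin{proof}
Put $n=d(t-2)$ and $z=x[t]$. Thus $x_n$ is the last coordinate of $x[t-2]$, and $x_{n+1}$ is the first coordinate of $x[t-1]$. Let $P$ be the largest power of $2$ not exceeding $(M^D/\log_2(2M))^{1/2}$.

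Concatenate the binary expansions of $k_1,\dots,k_{n-1}$, each with $\log_2M$ digits. The first $\log_2P$ digits form an integer $g\in[P]$, and the others form an integer $o\in[M^{n-1}/P]$. Both are sums of functions of single indices. Since $t\ge6$, we have $P\le M^{d(t-3)}$, so $g$ depends only on $x[1:t-3]$. We write the coefficients of $G$ as
\[
a(g,o,k_n,k_{n+1},l,l'),\qquad l\in[M]^{d-1},\quad l'\in[M]^d,
\]
where $l$ indexes the remaining coordinates of $x[t-1]$ and $l'$ indexes $z$. Steps 1 and 2 describe the values computed when $x_1,\dots,x_{n+1}$ are regular.

$\bullet$ Step 1: layers $t-3$ and $t-2$. Layer $t-3$ provides $g$ with $O(M)$ neurons. With $O(P+M)$ neurons, layer $t-2$ provides every function of $g$, every function of $k_n$, and $o$.

$\bullet$ Step 2: layer $t-1$. For each value $(o^*,k^*,l,l')$, apply Lemma \ref{lem:blocky} to the matrix $(g,k_n)\mapsto a(g,o^*,k_n,k^*,l,l')$. Let $\tau$ be the trapezoid that equals $1$ on $[0,\frac12]$ and vanishes outside $(-\frac12,1)$. For each resulting pair $(\alpha,\pi)$, four neurons provide
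\[
\tau\big(x_{n+1}-k^*+\Lambda(\alpha(g)-\pi(k_n))+\Lambda^2(o-o^*)\big)
=\one\{k_{n+1}=k^*,\ \alpha(g)=\pi(k_n),\ o=o^*\},
\]
where $\Lambda$ is a sufficiently large integer. Sum over the pairs and over $(o^*,k^*)$. It follows that layer $t-1$ provides all entries of the vectors
\[
\ba_l=\big(a(g,o,k_n,k_{n+1},l,l')\big)_{l'\in[M]^d},\qquad l\in[M]^{d-1}.
\]
The number of neurons used is
\[
\lesssim\frac{M^{n-1}}P\cdot M\cdot M^{2d-1}\cdot\frac M{\log_2(2M)}=\frac{M^D}{P\log_2(2M)}\lesssim P .
\]

The same layer provides factors $y_{l,i}\in[0,1]$ for $i\le D-d$. Let $m=\lceil\delta^{-1/2}\rceil$ and interpolate linearly on the grid $\frac1{2m}\mathbb Z$. For $i\le n+1$, let $y_{l,i}$ interpolate $\sum_{k\in[M]}b(x_i-k)$. For $i>n+1$, let it interpolate $b(x_i-l_{i-n-1})$. This takes $O(Mm)$ shared neurons. Each interpolant has error $O(\delta)$ and vanishes outside the support of the function it interpolates.

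$\bullet$ Step 3: layer $t$. On $[0,M]^d$ we have the Fourier expansion
\[
F_\ba(z)=\sum_{\xi\in\mathbb Z^d}\ \sum_{\theta\in\{0,\pi/2\}}c_{\xi,\theta}(\ba)\cos(2\pi\xi\cdot z/M+\theta).
\]
The coefficients are linear in $\ba$. If $\|\ba\|_\infty\le1$, then
\[
|c_{\xi,\theta}(\ba)|\le|\hat\bb(\xi/M)|\le\omega_\xi:=C(1+|\xi|/M)^{-r}.
\]
Put $\epsilon_\xi=\delta M^{-d}(1+|\xi|/M)^{-d-1}$, so that $\sum_\xi\epsilon_\xi\lesssim\delta$. Only finitely many $\xi$ satisfy $\omega_\xi>\epsilon_\xi$. For each of them, take $S_\xi$ from Lemma \ref{lem:product} with $p=D-d+1$, $\Delta=C(1+|\xi|)$ and $\epsilon=\epsilon_\xi/\omega_\xi$. Define
\[
\Phi(x)=\sum_l\ \sum_{\xi:\,\omega_\xi>\epsilon_\xi}\ \sum_\theta\omega_\xi\,S_\xi\Big(\frac{c_{\xi,\theta}(\ba_l)}{\omega_\xi},\ y_{l,1},\dots,y_{l,D-d},\ \frac{2\pi\xi\cdot z}M+\theta\Big).
\]
Every argument is affine in layer $t-1$ and $z$, so one layer computes $\Phi$. As $r>3d+3$, its width is
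\[
\lesssim M^{d-1}\sum_\xi(1+|\xi|)\Big(\frac{\omega_\xi}{\epsilon_\xi}\Big)^{1/2}
\lesssim M^{3d/2}\delta^{-1/2}\sum_\xi\Big(1+\frac{|\xi|}M\Big)^{(d+3-r)/2}\lesssim M^{5d/2}\delta^{-1/2}.
\]

$\bullet$ Step 4: the error. Suppose some $x_i$ with $i\le D-d$ is irregular. Then $y_{l,i}=0$ for every $l$, so $\Phi(x)=0=G(x)$, whatever the other arguments are. Otherwise only $l=(k_{n+2},\dots,k_{n+d})$ contributes, and
\[
G(x)=F_{\ba_l}(z)\prod_{i\le D-d}b(x_i-k_i).
\]
Replacing the factors by $y_{l,i}$ costs $O(\delta)$. Each Fourier term, whether kept or dropped, costs at most $\epsilon_\xi$. Hence $|\Phi(x)-G(x)|\lesssim\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By scaling we may take $K=1$. Let $t\ge6$, $f\in\cH^\gamma_D(1)$ and $\varepsilon\in(0,\frac12)$. Let $J$ be the largest integer with $M_J^\gamma\le1/\varepsilon$. For $j\le J$, apply Proposition \ref{prop:late} to the patterns of Lemma \ref{lem:levels} with
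\begin{equation}\label{eq:delta}
\delta_j=\varepsilon M_j^\gamma(j+1)^{-2}\le1 .
\end{equation}
The map $x\mapsto(M_jx+\nu)/(2r)$ sends $[0,1]^D$ into $[0,M_j]^D$ and can be absorbed into the weights. The sum of the resulting networks approximates $f$ within $O(\varepsilon)$. Its width is
\[
\lesssim\sum_{j\le J}\Big(\frac{M_j^D}{\log_2(2M_j)}\Big)^{1/2}+\varepsilon^{-1/2}\sum_{j\le J}(j+1)M_j^{(5d-\gamma)/2}.
\]
The first sum is bounded by a constant times its last term. Since $5d\le D-1$, the $j$-th term of the second sum is $\lesssim M_j^{-1/4}M_j^{(D-\gamma)/2-1/8}$. That sum is therefore $\lesssim1+M_J^{(D-\gamma)/2-1/8}$. Using $M_J\asymp\varepsilon^{-1/\gamma}$, we find that the width is
\[
\lesssim\Big(\frac{\varepsilon^{-D/\gamma}}{\log(1/\varepsilon)}\Big)^{1/2}+\varepsilon^{-1/2}.
\]
Take $\varepsilon=C'((w^2\log w)^{-\gamma/D}+w^{-2})$ with a large constant $C'$. Then the width is at most $w$ for all sufficiently large $w$. For the remaining $w$ we use the zero function, whose error is at most $1$.

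Finally, put $w_t=\lfloor W/(4d_yt^3)\rfloor$ and approximate each component of $f^{(t)}$ in $\cU_t(w_t)$, omitting the steps with $w_t=0$. Proposition \ref{prop:tie} combines these networks into a shallow RNN of width at most $\sum_{t\ge1}2d_ytw_t\le W$. Since $w_t\asymp W$ for large $W$, with constants independent of $N$, the theorem follows. The widths $w_1,\dots,w_5$ remain available for Theorem \ref{thm:early}.
\end{proof}

\section{Proof of Theorem \ref{thm:early}}\label{sec:early}

We now store the coefficients in the last matrix $A_t$ and expand both of the last two tokens in ridge functions. The ridge functions are replaced by independent random networks, whose errors cancel. The main difficulty is that many large ridge terms can meet at one point, where the variance is then large. For $t\ge3$ we remove this effect by averaging over random translations that the first token selects.

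Fix $\eta\in(0,1)$ and an integer $q\ge3D/\eta$, and increase $r$ so that $r\ge q+d+1$. Let $\psi\in C^q$ be a compactly supported orthonormal wavelet with $q$ vanishing moments \cite{daubechies}. For a level $M$ and an accuracy $\delta\in(0,1]$, put
\[
U=2M/\delta,\qquad R=U^\eta,\qquad\zeta=U^{-2D},\qquad m=\lceil\delta^{-1/2}\rceil .
\]
Note that $U^dR^{-q}\le\zeta$ and $M^D\zeta\le\delta$. Constants may now depend on $\eta$. We write $X\lessapprox Y$ if $X\lesssim R^cY$ with an exponent $c$ that depends \emph{only on $d$ and $t$}. Every fixed power of $\log U$ is $\lessapprox1$.

The next two lemmas are proved in Appendix \ref{app:two}. The first uses stratified sampling of neurons, in the spirit of \cite{makovoz}. The second is a discrete ridgelet expansion; compare \cite{petrushev,candes}.

\begin{lemma}\label{lem:random}
Let $1\le p\le D$. There are a constant $s_0$ and random networks $\tilde\psi(s)$ and $S(y,s)$, $y\in\R^p$, each with one hidden layer of $O(m)$ neurons and weights $O(R^p)$, with the following properties.
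\begin{enumerate}[label=(\roman*)]
\item $\E\tilde\psi=\psi$ and $|\tilde\psi-\psi|\lesssim\delta$. Both $\psi$ and $\tilde\psi$ vanish for $|s|>s_0$.
\item $S(y,s)=0$ whenever some $y_i=0$. For $y\in[-1,1]^p$,
\[
|\E S(y,s)-y_1\cdots y_p\psi(s)|\lesssim\zeta,\qquad|S(y,s)-\E S(y,s)|\lesssim R^p\min\{\delta,|y_1|\}\,\one\{|s|\le s_0\}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ridge}
There are a finite set $E$, affine functions $\ell_e:\R^d\to\R$ for $e\in E$, and a matrix $T\in\R^{E\times[M]^d}$ with the following properties. Put $s_e=1/|\nabla\ell_e|$ and $I_e(z)=\one\{|\ell_e(z)|\le s_0\}$. For all $z\in[0,M]^d$ and $\ba\in\R^{[M]^d}$:
\begin{enumerate}[label=(\roman*)]
\item $|F_\ba(z)-\sum_e(T\ba)_e\psi(\ell_e(z))|\lesssim\zeta\|\ba\|_\infty$;
\item $|E|\lessapprox M^d$, $\ \sum_eI_e(z)\lessapprox M^{d-1}$ and $|\ell_e(z)|\lesssim RM$;
\item $\sum_e(1+s_e)(T\ba)_e^2\lessapprox M^{1-d}\|\ba\|_2^2$;
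\item if $d=1$, then $|(T\ba)_e|\lesssim\|\ba\|_\infty$.
\end{enumerate}
The same holds with $2M$ in place of $M$ and with $U,R,\zeta$ unchanged.
\end{lemma}

\begin{proposition}\label{prop:early}
For every $t\ge1$ and every pattern $G$ of level $M$ there is $\Phi\in\cU_t(w)$, with $w\lessapprox M^{d\max\{t,2\}/2}\delta^{-1/2}$, for which the following holds on $[0,M]^D$. If $t\ne2$ or $d=1$, then $\|\Phi-G\|_\infty\lessapprox\delta$. If $t=2$, then $M^{-D/2}\|\Phi-G\|_2\lessapprox\delta$ and $\|\Phi-G\|_\infty\lessapprox M^{1/2}\delta$.
\end{proposition}

\begin{proof}
The networks below have size and weights bounded by a constant times a fixed power of $U$. Thus $\Phi-G$ has Lipschitz constant $O(U^{C_0})$, where $C_0=C_0(d,t)$. Let $\Gamma$ be the set of midpoints of a uniform partition of $[0,M]$ with mesh of order $U^{-C_0-1}$. Up to an error $O(\delta)$, it suffices to bound the maximum, or the root mean square, of $\Phi-G$ on $\Gamma^D$. Every union bound below is over polynomially many events in $U$, and so costs only a power of $\log U$.

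First let $t=1$, so that $G=F_\ba$. Put $c_e=(T\ba)_e$ and $\mu_e=\lceil1+M^{d-1}c_e^2\rceil$. Define
\[
\Phi(z)=\sum_e\frac{c_e}{\mu_e}\sum_{i=1}^{\mu_e}\tilde\psi_{e,i}(\ell_e(z)),
\]
with independent copies of $\tilde\psi$. Lemma \ref{lem:ridge} gives $\sum_e\mu_e\lessapprox M^d$ and $\sum_eI_e(z)c_e^2/\mu_e\lessapprox1$. Hoeffding's inequality now proves the claim.

From now on let $t\ge2$. Write $x=(v,u,z)$ with $u=x[t-1]$, $z=x[t]$ and $v\in[0,M]^n$, where $n=d(t-2)$. Call $v$ regular if all its coordinates are. Put $H=M^{n/2}$. Concatenate the binary expansions of the indices $k_1,\dots,k_n$ of $v$. Let $h\in[H]$ be the first half of this string and $g\in[H]$ the second half. If $t=2$, then $g=h=0$. For regular $v$ we have
\begin{equation}\label{eq:G}
G(x)=\beta(v)\sum_{l\in[M]^d}\bb(u-l)F_{\ba_{g,h,l}}(z),\qquad\beta(v)=\prod_{i\le n}b(v_i-k_i),
\end{equation}
with $0$--$1$ vectors $\ba_{g,h,l}$.

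$\bullet$ Step 1: averaging the variance. Put $c_e(g,h,l)=(T\ba_{g,h,l})_e$, extended by zero to $(g,l)\notin[H]\times[M]^d$. Define
\[
\mu_e=\Big\lceil1+M^{d-1}\avg_{g,h,l}c_e(g,h,l)^2\Big\rceil,\qquad V_z(g,h,l)=\sum_e\frac{I_e(z)\,c_e(g,h,l)^2}{\mu_e},
\]
where the average is over $[H]^2\times[M]^d$. Lemma \ref{lem:ridge} gives $\sum_ec_e(g,h,l)^2\lessapprox M$, and also
\begin{equation}\label{eq:V}
\sum_e\mu_e\lessapprox M^d,\qquad V_z(g,h,l)\lessapprox M,\qquad\avg_{g,h,l}V_z(g,h,l)\le M^{1-d}\sum_eI_e(z)\lessapprox1 .
\end{equation}
For shifts $(\tau_h,\tau_h')\in[H]\times[M]^d$, set
\[
\bar V_z(g',l)=\avg_{h\in[H]}V_z(g'-\tau_h,\,h,\,l-\tau'_h),\qquad(g',l)\in[2H]\times[2M]^d .
\]
We claim that the shifts can be chosen, as functions of $k_1$ alone, so that
\begin{equation}\label{eq:Vbar}
\bar V_z(g',l)\lessapprox1\quad\text{for all }g',\ l\text{ and }z\in\Gamma^d,\qquad\text{provided }t\ge3\text{ or }d=1 .
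\end{equation}

If $n\le1$, take zero shifts. Then \eqref{eq:Vbar} is claimed only for $d=1$, where it follows from Lemma \ref{lem:ridge}(ii) and (iv). If $n\ge2$, then $h$ contains all digits of $k_1$. Draw an independent uniform shift for each of the $M$ values of $k_1$. Grouping the terms by $k_1$ writes $\bar V_z(g',l)$ as a sum of $M$ independent nonnegative variables. Each is at most $M^{-1}\max V_z$, and their means sum to at most $\avg V_z$. By \eqref{eq:V}, both quantities are at most some $\Theta_0\lessapprox1$. Hence $\E\exp(\bar V_z(g',l)/\Theta_0)\le\exp(2)$, and a union bound proves \eqref{eq:Vbar}. Fix such shifts.

$\bullet$ Step 2: a Walsh expansion. For $\alpha\in[H]$ let $\chi_\alpha(h)=(-1)^{\langle\alpha,h\rangle}$, where the inner product is that of the binary digits. Put
\[
\hat c_{e,\alpha}(g',l)=\avg_h\chi_\alpha(h)\,c_e(g'-\tau_h,h,l-\tau'_h).
\]
We sort these numbers by size. Let $\iota=(e,\alpha,B)$, where $B$ runs through the $O(\log U)$ values $2\zeta,4\zeta,\dots$ needed to cover them, so that $B\lessapprox M^{1/2}$. Define $\ba_\iota^{g'}\in\R^{[2M]^d}$ by
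\[
\ba_\iota^{g'}(l)=\hat c_{e,\alpha}(g',l)\,\one\{B/2<|\hat c_{e,\alpha}(g',l)|\le B\}.
\]
Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_\iota\frac{I_e(z)}{\mu_e}\,\ba_\iota^{g'}(l)^2\le\bar V_z(g',l).
\end{equation}

For a point $x$ with regular $v$, put
\[
g'=g+\tau_h,\qquad u'=u+\tau_h',\qquad\ba^x=\sum_\iota\chi_\alpha(h)\,\psi(\ell_e(z))\,\ba_\iota^{g'}.
\]
The entries of size at most $\zeta$ were discarded. Their total effect on any entry of $\ba^x$ is $\lesssim|E|H\zeta\lessapprox\delta$. By Walsh inversion and Lemma \ref{lem:ridge}(i), it follows that $\ba^x(l+\tau'_h)$ equals $F_{\ba_{g,h,l}}(z)$ for $l\in[M]^d$, and that the other entries of $\ba^x$ equal zero, all up to an error $\lessapprox\delta$. In view of \eqref{eq:G},
\begin{equation}\label{eq:ax}
\|\ba^x\|_\infty\lessapprox1,\qquad|\beta(v)F_{\ba^x}(u')-G(x)|\lessapprox\delta .
\end{equation}

$\bullet$ Step 3: a linear approximation in $u'$. Let $E',\ell'_e,I'_e,T'$ be given by Lemma \ref{lem:ridge} for $2M$. We spread out the ridge coefficients by random signs, a device familiar from \cite{ac}. Take independent uniform signs $\varsigma_i(k)$ for $i\le d$ and $k\in[2M]$. Extend each $\varsigma_i$ to a continuous piecewise linear function with $O(M)$ knots and values in $[-1,1]$, constant on each $[k,k+\frac12]$. Put $\varsigma(u')=\prod_i\varsigma_i(u'_i)$ and $(\varsigma\ba)(l)=\varsigma(l)\ba(l)$. Then
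\begin{equation}\label{eq:demod}
\varsigma(u')F_{\varsigma\ba}(u')=F_\ba(u').
\end{equation}
With independent copies $\tilde\psi_e$ of $\tilde\psi$, define a linear map and a family of weights by
\begin{align*}
\cL\ba(u')&=\sum_{e\in E'}(T'(\varsigma\ba))_e\,\tilde\psi_e(\ell'_e(u')),\\
\varpi_{u'}(l)&=\sum_{e\in E'}I'_e(u')(T'_{el})^2+(2M)^{-d}+\one\{l=\lfloor u'\rfloor\}.
\end{align*}
By Lemma \ref{lem:ridge}(iii), every row of $T'$ has squared norm $\lessapprox M^{1-d}$. Together with (ii), this gives $\sum_l\varpi_{u'}(l)\lessapprox1$.

Consider the polynomially many vectors $\ba_\iota^{g'}$ and $\ba^x$, where $x\in\Gamma^D$ has regular $v$. Apply Khintchine's and Minkowski's inequalities in each of the $d$ coordinates. For $k\ge2$, this bounds the $L^k$ norm of the random variable $(T'(\varsigma\ba))_e$ by $k^{d/2}(\sum_l(T'_{el})^2\ba(l)^2)^{1/2}$. Taking $k\asymp\log U$, we can fix the signs so that
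\[
(T'(\varsigma\ba))_e^2\lessapprox\sum_l(T'_{el})^2\ba(l)^2
\]
for all these vectors and all $e$. By Hoeffding's inequality, we can then fix the $\tilde\psi_e$ so that
\begin{equation}\label{eq:noise}
|\cL\ba(u')-F_{\varsigma\ba}(u')|^2\lessapprox\delta^2\sum_l\varpi_{u'}(l)\,\ba(l)^2
\end{equation}
for all these vectors and all $u'\in\Gamma^d+[M]^d$. The term $(2M)^{-d}$ in $\varpi$ absorbs the error from Lemma \ref{lem:ridge}(i). In particular, there is a number $1\le\Theta\lessapprox1$ such that $|\cL\ba_\iota^{g'}(u')|\le B\Theta$ at all these points.

$\bullet$ Step 4: the network. If $t\ge3$, layer $t-2$ provides $g'$ and $\tau'_h$ for regular $v$, using $O(M)$ neurons. For each $g^*\in[2H]$ and $e\in E'$, layer $t-1$ provides
\[
\tilde\psi_e\big(\ell'_e(u')+\Lambda(g'-g^*)\big)=\one\{g'=g^*\}\,\tilde\psi_e(\ell'_e(u')),
\]
where $\Lambda=CRM$ with $C$ large. Each $\cL\ba_\iota^{g'}(u')$ is a fixed linear combination of these quantities. They take $\lessapprox HM^dm=M^{D/2}m$ neurons.

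With $O(Mm)$ further neurons, layer $t-1$ provides the $\varsigma_i(u'_i)$ and factors $y_{\alpha,i}\in[-1,1]$, defined as follows. The character $\chi_\alpha(h)$ is a product of signs $\chi_{\alpha,i}(k_i)$, $i\le n$. Let $y_{\alpha,i}$ be the linear interpolant of $\sum_k\chi_{\alpha,i}(k)b(v_i-k)$ on $\frac1{2m}\mathbb Z$. It vanishes if $v_i$ is irregular. For regular $v$, we have $\prod_iy_{\alpha,i}=\chi_\alpha(h)\tilde\beta(v)$, where $\tilde\beta$ does not depend on $\alpha$ and $|\tilde\beta-\beta|\lesssim\delta$.

Take independent copies $S_{\iota,j}$ of the network in Lemma \ref{lem:random}(ii), with $p=1+n+d$. Layer $t$ computes
\[
\Phi(x)=\sum_{\iota=(e,\alpha,B)}\frac{B\Theta}{\mu_e}\sum_{j=1}^{\mu_e}S_{\iota,j}\Big(\frac{\cL\ba_\iota^{g'}(u')}{B\Theta},\ (y_{\alpha,i})_{i\le n},\ (\varsigma_i(u'_i))_{i\le d},\ \ell_e(z)\Big).
\]
By \eqref{eq:V}, its width is $\lessapprox Hm\sum_e\mu_e\lessapprox M^{D/2}m$.

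$\bullet$ Step 5: the error. If $v$ is irregular, then $\Phi(x)=G(x)=0$. Let $x\in\Gamma^D$ have regular $v$, and take expectations over the $S_{\iota,j}$. Lemma \ref{lem:random}(ii) and the linearity of $\cL$ give
\[
|\E\Phi(x)-\tilde\beta(v)\varsigma(u')\cL\ba^x(u')|\lesssim\zeta\sum_\iota B\Theta\lessapprox M^D\zeta\le\delta .
\]
By \eqref{eq:ax}, \eqref{eq:demod} and \eqref{eq:noise}, it follows that $|\E\Phi(x)-G(x)|\lessapprox\delta$.

The term $(\iota,j)$ of $\Phi$ differs from its mean by $\lessapprox\mu_e^{-1}I_e(z)\min\{B\delta,|\cL\ba_\iota^{g'}(u')|\}$. If $\ba_\iota^{g'}(\lfloor u'\rfloor)\ne0$, then $B\le2|\ba_\iota^{g'}(\lfloor u'\rfloor)|$. Otherwise $F_{\varsigma\ba_\iota^{g'}}(u')=0$, and \eqref{eq:noise} bounds $|\cL\ba_\iota^{g'}(u')|$. In both cases,
\[
\min\{B\delta,|\cL\ba_\iota^{g'}(u')|\}^2\lessapprox\delta^2\sum_l\varpi_{u'}(l)\,\ba_\iota^{g'}(l)^2 .
\]
Sum the squared deviation bounds over $(\iota,j)$ and use \eqref{eq:parseval}. By Hoeffding's inequality, there is a choice of the $S_{\iota,j}$ such that, at all these points $x$,
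\begin{equation}\label{eq:final}
|\Phi(x)-G(x)|^2\lessapprox\delta^2\Big(1+\sum_l\varpi_{u'}(l)\,\bar V_z(g',l)\Big).
\end{equation}

If $t\ge3$ or $d=1$, the right side is $\lessapprox\delta^2$ by \eqref{eq:Vbar}. If $t=2$, it is $\lessapprox M\delta^2$ by \eqref{eq:V}. Finally, $I_e$ is the indicator of a slab of thickness $2s_0s_e$, so $\avg_{z\in\Gamma^d}I_e(z)\lesssim(1+s_e)/M$. Lemma \ref{lem:ridge}(iii) then gives $\avg_zV_z(g,h,l)\lessapprox1$. Averaging \eqref{eq:final} over $z$ proves the $L^2$ bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:early}]
Repeat the proof of Theorem \ref{thm:main}, using Proposition \ref{prop:early} with the accuracies \eqref{eq:delta}. The changes of variables map $[0,1]^D$ onto cubes of side $M_j/(2r)$, so they affect the normalized $L^2$ bound only by a constant. At every level, $U\lesssim\varepsilon^{-C}$ with $C=C(\gamma)$. Put $D'=d\max\{t,2\}$. For some $c$ independent of $\eta$, we obtain error $O(\varepsilon^{1-c\eta})$ with width
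\[
\lesssim\varepsilon^{-c\eta-1/2}\sum_{j\le J}(j+1)M_j^{(D'-\gamma)/2}\lesssim\varepsilon^{-(c+1)\eta}\big(\varepsilon^{-1/2}+\varepsilon^{-D'/(2\gamma)}\big)\lesssim\varepsilon^{-(c+1)\eta-1/\kappa_t}.
\]
Since $\eta$ is arbitrary, every exponent below $\kappa_t$ is attained in $\cU_t(w_t)$. For the uniform bound at $t=2$, use $\delta_jM_j^{-1/2}$ in place of $\delta_j$. This replaces $D'$ by $2d+\frac12$. Proposition \ref{prop:tie} combines these networks with those for $t\ge6$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

From the sixth step on, one recurrent layer approximates past-dependent H\"older functions as well as any fixed number of layers, until the error reaches $W^{-2}$. Two gaps remain at the start of the sequence. For $t\le5$ we have not determined the factors of order $W^{o(1)}$. For $t=2$ and $d_x\ge2$, the uniform exponent is only shown to lie between $\min\{2,\gamma/(d_x+\frac14)\}$ and $\min\{2,\gamma/d_x\}$. We have also not optimized the size of the weights or the growth of $C_t$ in $t$.

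\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:tie}}\label{app:tie}

\begin{proof}
Shallow RNNs can be run in parallel and their outputs added, so we may assume $\mathcal T=\{t\}$. Stack the components of $\Phi_t$ into one untied network of width $d_yw_t$.

Introduce $t$ clock neurons by $e_s[\tau]=\sigma(e_{s-1}[\tau-1])$ for $s=1,\dots,t$, where $e_0$ is the constant $1$. Then $e_s[\tau]=\one\{\tau\ge s\}$. Hence $\one\{\tau\ne s\}=1-e_{s-1}[\tau-1]+e_s[\tau-1]$ is an affine function of the previous state. For $s=1,\dots,t$, introduce a block
\[
\bh^{(s)}[\tau]=\sigma\big(A_s\bh^{(s-1)}[\tau-1]+B_sx[\tau]+c_s-\Lambda\one\{\tau\ne s\}\big),\qquad\bh^{(0)}=0,
\]
where $\Lambda$ exceeds every coordinate of every $B_sx+c_s$ on $[0,1]^{d_x}$. By induction on $s$, the block $\bh^{(s)}[\tau]$ equals $\bh_s$ if $\tau=s$ and vanishes otherwise. Read the output from block $t$.
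\end{proof}

\subsection{Proofs of Lemmas \ref{lem:levels}, \ref{lem:blocky} and \ref{lem:product}}\label{app:three}

\begin{proof}[Proof of Lemma \ref{lem:levels}]
Let $\mathcal S_j$ be the span on $[0,1]^D$ of the functions $\prod_i\varphi(M_jx_i-k_i)$ with $-r<k_i<M_j$. We use the following standard facts \cite[Section 4]{dp}. These functions form a nonnegative partition of unity, and the spaces $\mathcal S_j$ are nested. The coefficients of a spline are bounded by a constant times its sup norm on the cube. Since $r>\gamma$, there are $g_j\in\mathcal S_j$ with $\|f-g_j\|_\infty\lesssim M_j^{-\gamma}$.

Put $p_{-1}=0$. Round the coefficients of $M_j^\gamma(g_j-p_{j-1})\in\mathcal S_j$ to integers, call the result $f_j$, and set $p_j=p_{j-1}+M_j^{-\gamma}f_j$. Then $\|p_j-g_j\|_\infty\le M_j^{-\gamma}$, so $\|f-p_j\|_\infty\lesssim M_j^{-\gamma}$. It follows that $\|g_j-p_{j-1}\|_\infty\lesssim M_j^{-\gamma}$. Thus the coefficients of $f_j$ are bounded integers.

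Split $f_j$ into $O(1)$ signed splines with coefficients in $\{0,1\}$. Then split by residues, writing $k=2rk'-\nu$ with $\nu\in[2r]^D$ and $k'\in[M_j]^D$. The identity $\varphi(M_jx_i-k_i)=b((M_jx_i+\nu_i)/(2r)-k'_i)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:blocky}]
For bounded $M$, use one matrix for each column. Otherwise put $s=\lfloor\frac12\log_2M\rfloor$. Divide the columns into $Q=\lceil M/s\rceil$ blocks of length $s$, padding with zeros. Give each block $j\in[Q]$ an independent uniform mask $\rho_j\in\{0,1\}^s$. The \emph{color} of block $j$ in row $g$ is the sum modulo $2$ of $\rho_j$ and the word that row $g$ has in this block.

In a given row, the number of blocks of a given color is binomial with mean $\mu=Q2^{-s}\ge\sqrt M/s$. It exceeds $2\mu$ with probability at most $e^{-\mu/3}$. There are at most $M^{D+1}$ pairs of a row and a color. So for large $M$ we can fix masks for which no count exceeds $2\mu$.

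For a color $c$ and $1\le i\le2\mu$, let $\alpha_{c,i}(g)$ be the index of the $i$-th block of color $c$ in row $g$, or $-1$ if there is none. For a column $k$ in block $j$, put $\pi_c(k)=j$ if $c\oplus\rho_j$ has a $1$ in the position of $k$, and $\pi_c(k)=-2$ otherwise. Exactly one pair $(c,i)$ has $\alpha_{c,i}(g)=j$, and for this pair $c\oplus\rho_j$ is the word of row $g$ in block $j$. Hence the matrix equals $\sum_{c,i}\one\{\alpha_{c,i}(g)=\pi_c(k)\}$. This sum has at most $2Q$ terms.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:product}]
Extend $y_1\cdots y_p$ from $[-1,1]^p$ to a smooth real $2\pi$-periodic function. Multiply its Fourier series by $e^{is}$ and take real parts. On $[-1,1]^p\times\R$ this gives
\[
y_1\cdots y_p\cos s=\sum_{j\in\mathbb Z^p}c_j\cos(j\cdot y+s+\theta_j),
\]
where the $c_j\ge0$ decay faster than any power of $|j|$. Choose $\epsilon_j$ proportional to $(1+|j|)^{-p-1}$ with $\sum_j\epsilon_j=\epsilon$. Drop the terms with $c_j\le\epsilon_j$. Interpolate each remaining term within $\epsilon_j$ as a function of $j\cdot y+s$. This takes $O((\Delta+|j|)(c_j/\epsilon_j)^{1/2})$ neurons. The sum $S_0$ has $O(\Delta\epsilon^{-1/2})$ neurons and error at most $\epsilon$. Put
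\[
S(y,s)=2^{-p}\sum_{\varsigma\in\{\pm1\}^p}\varsigma_1\cdots\varsigma_p\,S_0(\varsigma_1y_1,\dots,\varsigma_py_p,s).
\]
This operation leaves the target unchanged, so it preserves the error bound. It also makes $S$ odd in each $y_i$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:random} and \ref{lem:ridge}}\label{app:two}

\begin{proof}[Proof of Lemma \ref{lem:random}]
Let $\phi\in C^4$ be supported in $[-a,a]$. Take $\theta$ uniform on $[0,1]$ and put
\[
\phi_0(s)=\frac1m\sum_{k\in\mathbb Z}\phi''(u_k)\,\sigma(s-u_k),\qquad u_k=\frac{k+\theta}m .
\]
This is a randomly shifted rectangle rule for $\int\phi''(u)\sigma(s-u)\,du=\phi(s)$, so $\E\phi_0=\phi$. For $s\le a$, the integrand is continuous and compactly supported, and its derivative has uniformly bounded variation. Poisson summation therefore gives $|\phi_0(s)-\phi(s)|\lesssim m^{-2}\le\delta$.

Let $\tilde\phi$ equal $\phi_0$ on $(-\infty,a]$, vanish on $[a+1,\infty)$, and be linear in between. Since $\E\phi_0(a)=0$, we have $\E\tilde\phi=\phi$ and $|\tilde\phi-\phi|\lesssim\delta$ everywhere. Moreover, $\tilde\phi$ is supported in $[-a,a+1]$, has $O(m)$ knots and is $O(1)$-Lipschitz. Taking $\phi=\psi$ proves (i).

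Since $p\le q$, the vanishing moments give a compactly supported $\Psi\in C^{q+p}$ with $\Psi^{(p)}=\psi$. Choose $\lambda_{-q},\dots,\lambda_q$ so that $\sum_j\lambda_jP(j)=P'(0)$ for all polynomials $P$ of degree at most $2q$. Define
\[
S(y,s)=R^p\sum_{j\in\{-q,\dots,q\}^p}\lambda_{j_1}\cdots\lambda_{j_p}\tilde\Psi(s+j\cdot y/R).
\]
As $\sum_j\lambda_j=0$, this vanishes when some $y_i=0$. Now let $y\in[-1,1]^p$. The mean of $S$ is the same expression with $\Psi$ in place of $\tilde\Psi$. Expand $\Psi$ at $s$ to degree $q+p-1$. On the Taylor polynomial, the weighted sum acts as the mixed derivative in $j_1,\dots,j_p$ at $0$. This contributes $y_1\cdots y_p\psi(s)$. The remainder contributes $O(R^{-q})=O(\zeta)$.

The bound on $\tilde\Psi-\Psi$ gives $|S-\E S|\lesssim R^p\delta$. The Lipschitz bound and the vanishing at $y_1=0$ give $|S|+|\E S|\lesssim R^p|y_1|$. Finally, $S=0$ when $|s|$ exceeds a constant.
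\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ridge}]
The proof uses only that $M$ is an integer with $1\le M\le U$, so it also covers $2M$. We first find a set $\Omega$ of unit vectors, with $|\Omega|\asymp(RM)^{d-1}$, and real functions $\phi_\omega$, linear in $\ba$, such that for $z\in[0,M]^d$,
\begin{equation}\label{eq:profiles}
\begin{gathered}
\Big|F_\ba(z)-\sum_{\omega\in\Omega}\phi_\omega(\omega\cdot z)\Big|\lesssim\zeta\|\ba\|_\infty,\\
\sum_\omega\|\phi_\omega\|_{L^2(\R)}^2\lesssim M^{1-d}\|\ba\|_2^2,\qquad\sum_\omega\|\phi_\omega^{(q)}\|_\infty\lesssim M^d\|\ba\|_\infty .
\end{gathered}
\end{equation}
For $d=1$, take $\Omega=\{1\}$ and $\phi_1=F_\ba$.

Let $d\ge2$ and $k=\lceil CRM\rceil$ with $C$ large. By \cite{brv}, there is a set $\Omega\subset\mathbb S^{d-1}$ with $|\Omega|\asymp k^{d-1}$ on which every polynomial of degree at most $k$ has the same average as on the sphere. Put
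\[
\phi_\omega(s)=\frac{|\mathbb S^{d-1}|}{2|\Omega|}\int_{-R}^R\hat F_\ba(\rho\omega)\,|\rho|^{d-1}e^{2\pi i\rho s}\,d\rho .
\]
We have $|\hat F_\ba(\xi)|\lesssim M^d\|\ba\|_\infty(1+|\xi|)^{-r}$, which gives the derivative bound in \eqref{eq:profiles}. It also shows that restricting the Fourier inversion integral to $|\xi|\le R$ costs $O(M^dR^{d-r}\|\ba\|_\infty)=O(\zeta\|\ba\|_\infty)$.

For $|\rho|\le R$ and $|y|\le\sqrt dM$, the function $\omega\mapsto e^{2\pi i\rho\omega\cdot y}$ is within $2^{-k}$ of its Taylor polynomial of degree $k$. Its averages over $\Omega$ and over the sphere thus differ by at most $2^{1-k}$. Since $F_\ba$ is supported in $[0,M]^d$, the functions $\hat F_\ba(\rho\omega)e^{2\pi i\rho\omega\cdot z}$ and $|\hat F_\ba(\rho\omega)|^2$ are superpositions of such exponentials. Their total masses are at most $\|F_\ba\|_1\le M^d\|\ba\|_\infty$ and $\|F_\ba\|_1^2\le M^d\|\ba\|_2^2$, respectively. Also $(RM)^d2^{-k}\lesssim R^{-q}\le\zeta$. Polar coordinates now give the first bound in \eqref{eq:profiles}. With Plancherel's identity they give
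\[
\sum_\omega\|\phi_\omega\|_2^2\lesssim\frac{R^{d-1}}{|\Omega|}\int_{-R}^R\avg_{\omega\in\Omega}|\hat F_\ba(\rho\omega)|^2\,|\rho|^{d-1}\,d\rho\lesssim M^{1-d}\|\ba\|_2^2 .
\]
This proves \eqref{eq:profiles}.

Next expand each profile in the wavelet basis:
\[
\phi_\omega(y)=\sum_{s\in2^{\mathbb Z}}\sum_{j\in\mathbb Z}c_{\omega,s,j}\,\psi(y/s-j),\qquad c_{\omega,s,j}=\frac1s\int\phi_\omega(y)\psi(y/s-j)\,dy .
\]
The vanishing moments and the Cauchy--Schwarz inequality give
\[
|c_{\omega,s,j}|\lesssim\min\{s^q\|\phi_\omega^{(q)}\|_\infty,\ s^{-1/2}\|\phi_\omega\|_2\}.
\]
At each scale only $O(1)$ terms are nonzero at a given point, so the series over scales converges uniformly. Summed over $\omega$, the scales $s<1/R$ contribute $O(M^dR^{-q}\|\ba\|_\infty)$. By \eqref{eq:profiles}, $\sum_\omega\|\phi_\omega\|_2\lesssim U^d\|\ba\|_\infty$, so the scales $s>U^{6D}$ contribute $O(U^{d-3D}\|\ba\|_\infty)$. Both contributions are $O(\zeta\|\ba\|_\infty)$.

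Let $E$ consist of the triples $e=(\omega,s,j)$ with $1/R\le s\le U^{6D}$ whose wavelet has support meeting $[-\sqrt dM,\sqrt dM]$. Put $\ell_e(z)=\omega\cdot z/s-j$ and $(T\ba)_e=c_{\omega,s,j}$. Then (i) holds. Each direction has $O(RM+\log U)$ triples, of which $O(\log U)$ have $I_e(z)=1$ at a given $z$. The support condition gives $|j|\lesssim RM$. This proves (ii). Bessel's inequality gives $\sum_es_e(T\ba)_e^2\le\sum_\omega\|\phi_\omega\|_2^2$, and $1+s_e\le2Rs_e$, so (iii) follows. For $d=1$ we have $|(T\ba)_e|\le\|\psi\|_1\|F_\ba\|_\infty$, which gives (iv).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
It suffices to take $p=1$. Put $D=d_xt$. As a function of $x_D$ alone, the output at step $t$ has at most $W+1$ linear pieces. On an interval $I$, every affine function is at $L^1$ distance $\gtrsim|I|^3$ from $x_D^2$. Convexity and Fubini's theorem give the bound $W^{-2}$ for the target $cx_D^2$.

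Unfolded up to time $t$, the network has $t$ hidden layers and $O(W^2)$ weights, or $O(W)$ weights if $t=1$. ReLU networks of fixed depth with $k$ weights have VC dimension $O(k\log k)$ \cite{bartlett}. So the sets $\{g>0\}$, where $g$ is an output at step $t$, have VC dimension at most $V=\lceil CW^2\log W\rceil$. For $t=1$ we may take $V=\lceil CW\log W\rceil$.

Let $\phi\in C_c^\infty((0,1)^D)$ equal $1$ on $Q=(\frac14,\frac34)^D$, and let $M=\lceil(C'V)^{1/D}\rceil$. For small $c$, all the functions
\[
f_\varsigma(x)=cM^{-\gamma}\sum_{k\in[M]^D}\varsigma_k\,\phi(Mx-k),\qquad\varsigma_k\in\{\pm1\},
\]
lie in $\cH^\gamma_D(1)$. Say that $\varsigma$ is \emph{matched} at $u\in Q$ if some output $g$ satisfies $\varsigma_kg((k+u)/M)>0$ for more than three quarters of the indices $k$. The set of such $u$ is open. By Sauer's lemma and Hoeffding's inequality, the fraction of sign vectors matched at a given $u$ is at most $(eM^D/V)^Ve^{-M^D/8}$. This is at most $\frac12$ for large $C'$. Hence some $\varsigma$ is unmatched on at least half of $Q$. For this $\varsigma$ and every output $g$,
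\[
\|f_\varsigma-g\|_1\ge\int_Q\avg_k\big|cM^{-\gamma}\varsigma_k-g((k+u)/M)\big|\,du\ge\frac{|Q|}8\,cM^{-\gamma}\gtrsim V^{-\gamma/D}.\qedhere
\]
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:depth} and \ref{cor:reg}}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:depth}]
The approximation theorem of \cite{nagler} gives a constant $A=A(\gamma,D)$ with the following property. For all $w\ge2$ and $l\ge1$, every $f\in\cH^\gamma_D(1)$ is uniformly within $O((w^2l^2\log w)^{-\gamma/D})$ of a ReLU FNN of width $Aw$ and depth $Al$.

Let the first recurrent layer be a shift register that holds the last $N$ tokens. Let the following layers evaluate these FNNs token-wise and in parallel, one for each component of each $f^{(t)}$. In the last layer, use the clock of Appendix \ref{app:tie} to pass the positive and negative parts of the $t$-th outputs only at time $t$. For suitable $W_0$ and $L_0$, we can take $w\asymp W$ and $l\asymp L$. This proves the bound for all $t\le N$ when $L\ge L_0$.

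For $L<L_0$, append identity layers to the network of Theorem \ref{thm:main}. If $\gamma<d_xt$, the term $W^{-2}$ is dominated by the other term, and $L$ is bounded.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reg}]
The oracle inequality of \cite[Section 5]{jwy} and the covering bound of \cite[Section 2.4]{jwy}, with $L=1$, give for every integer $1\le l\le n/(4N)$,
\[
\E\|\hat f-f^*\|_{L^2(\Pi)}^2\lesssim\inf_{\cN}\|\cN(\cdot)[N]-f^*\|_\infty^2+\frac{l\,W^2\log W\log n}n+\frac nl\,\beta((l-1)N+1).
\]
By Theorem \ref{thm:main}, the first term is $\lesssim(W^2\log W)^{-2\gamma/D}$. Take $l=1$ for i.i.d.\ tokens, and $l=\lceil C(\log n)^{1/\varrho}\rceil$ with $C$ large otherwise. Then the last term is $O(1/n)$ and $l\log n\asymp\lambda_n$. The stated width balances the first two terms.
\end{proof}

\end{document}
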